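# The Price of Hard Constraints in Inconsistent Signal Feasibility Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—When convex constraints on a signal are inconsistent, some can be imposed exactly and the others met in a weighted least-squares sense. We ask what share of the total weight can be imposed, if we are free to select the constraints, and by what factor the least-squares error then grows. Suppose that the recession cone of each constraint set in a Euclidean space occupies a fraction at least $\sigma\in\,]0,1/2]$ of all directions. Then a share $\theta$ can always be imposed at a uniformly bounded price if and only if $\theta<\sigma$. An explicit Gaussian formula, independent of the dimension and of the number of constraints, gives the worst-case price up to an absolute factor. It also gives the optimal linear trade-offs between price and share exactly. For linear inequalities, where $\sigma=1/2$, the formula is the exact worst-case price for $0.49\le\theta<1/2$. For arbitrary convex sets, two hard constraints may already have an arbitrarily high price.**

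***Index Terms*—Convex feasibility problem, Gaussian isoperimetry, hard constraint, inconsistent constraints, linear inequalities, proximity function, recession cone.**

## I. Problem Statement

The signal space $\mathcal H$ is Euclidean, of arbitrary finite dimension, with scalar product $\langle\cdot\mid\cdot\rangle$, norm $\|\cdot\|$, and distance $d$. We write $t_+=\max\{t,0\}$. The letter $g$ denotes a standard Gaussian vector in $\mathcal H$, with law $\gamma$. The letter $Z$ denotes a standard normal variable, with density $\varphi$ and tail $Q(t)=\mathsf P(Z\ge t)$.

Let $(S_i)_{i\in I}$ be a finite family of nonempty closed convex sets, with projectors $(P_i)_{i\in I}$ and positive weights $(w_i)_{i\in I}$ that sum to 1. For $J\subset I$, put $w(J)=\sum_{i\in J}w_i$. A signal $x$ is assessed by its least-squares error and by the share of the constraints that it satisfies:

$$\Phi(x)=\sum_{i\in I}w_i\,d(x,S_i)^2,\qquad W(x)=w(\{i\in I\mid x\in S_i\}).\tag{1}$$

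Minimizing $\Phi$ is a standard response to inconsistency [3], [4]. Combettes and Bondon [5] refined it by declaring a subfamily $J$ of constraints to be hard. Up to a normalizing factor, the value of their problem is

$$\alpha(J)=\inf\Big\{\Phi(x)\ \Big|\ x\in\bigcap_{i\in J}S_i\Big\},\tag{2}$$

with $\inf\varnothing=+\infty$. We call the family inconsistent if $\alpha(\varnothing)>0$, and assume this throughout. The *price* of $J$ is

$$\Pi(J)=\alpha(J)/\alpha(\varnothing).\tag{3}$$

The theory in [5] takes $J$ as given. Its pulse design example, however, solves one problem under three choices of $J$, none with more than one element. This raises a question: how many constraints can be made hard before the price gets out of control? The closest results that we know of are of two kinds.

- **Few hard constraints, controlled error** [6]: In a system of linear equations of full column rank in $N$ unknowns, some $N$ equations can be solved exactly at a price of at most $N+1$. Both the number of hard constraints and the price are tied to the dimension.
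- **Many hard constraints, uncontrolled error** [1]: In a system of linear inequalities, half can be satisfied simultaneously. Nothing is said about how badly the others are violated.

We obtain both features at once, with dimension-free bounds, for linear inequalities and for all convex sets with sufficiently wide recession cones. Two of our tools come from the analysis of semidefinite relaxations: rescaled Gaussian vectors [8], [11], and hard instances spread over a sphere [7].

Section II states the bounds, and Section III gives the selection procedures behind them. Section IV lists numerical values, and Section V describes what remains open. All proofs are in Appendix A.

## II. Mathematical Analysis

### A. General Formulation

Without assumptions on the sets, only one hard constraint is affordable. Item i) below is the classical estimate for replacing a centroid by a data point, and is included for comparison.

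*Proposition 1:*

i) Every inconsistent family has an index $j$ such that $\Pi(\{j\})\le2$.

ii) For every $m\ge3$ and $C>0$, there is an inconsistent family of $m$ equally weighted polytopes, any $m-1$ of which intersect, such that $\Pi(J)>C$ whenever $J$ has at least two elements.

Thus the consistency of subfamilies does not control the price. We use instead the recession cones $K_i=\{u\in\mathcal H\mid S_i+u\subset S_i\}$. The *aperture* of $S_i$ is $\gamma(K_i)$, the fraction of directions that belong to $K_i$. A half-space has aperture $1/2$, and the intersection of $k$ half-spaces with orthogonal normals has aperture $2^{-k}$.

Fix $\sigma\in\,]0,1/2]$. Let $\mathcal C_\sigma$ be the class of inconsistent weighted families, of any size and in any dimension, whose sets all have aperture at least $\sigma$. The worst-case price of a share $\theta\in\,]0,1]$ is

$$\Pi_\sigma(\theta)=\sup_{\mathcal C_\sigma}\ \min_{w(J)\ge\theta}\Pi(J).\tag{4}$$

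Define

$$\psi(t)=\mathsf E(t+Z)_+^2=(1+t^2)(1-Q(t))+t\varphi(t)\tag{5}$$

and $\kappa=Q^{-1}(\sigma)\ge0$. For $0<\theta<\sigma$, define

$$s=Q^{-1}(\theta)-\kappa>0,\qquad p_\sigma(\theta)=\frac{\psi(\kappa+s)}{s^2}.\tag{6}$$

*Proposition 2:* If $\theta\ge\sigma$, then $\Pi_\sigma(\theta)=+\infty$. If $0<\theta<\sigma$, then

$$p_\sigma(\theta)\le\Pi_\sigma(\theta)\le45^2\,p_\sigma(\theta).\tag{7}$$

The aperture is therefore the exact threshold, and the price grows like $(\sigma-\theta)^{-2}$ as $\theta\uparrow\sigma$. The numerical factor in (7) disappears when price and share are exchanged at a fixed rate $\mu$.

*Proposition 3:* For every $\mu\ge0$,

$$\sup_{\mathcal C_\sigma}\ \min_{J\subset I}\big(\Pi(J)-\mu\,w(J)\big)=\inf_{0<\theta<\sigma}\big(p_\sigma(\theta)-\mu\theta\big).\tag{8}$$

### B. Application to Linear Inequalities

A closed convex cone of Gaussian measure at least $1/2$ is a half-space or the whole space. Hence $\mathcal C_{1/2}$ consists of the inconsistent systems of linear inequalities, possibly with vacuous constraints. The next result also holds in infinite-dimensional Hilbert spaces, since one can work in the span of the normals.

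*Proposition 4:* Let $0<\theta<1/2$ and $s=Q^{-1}(\theta)$.

i) $\max\{2,p_{1/2}(\theta)\}\le\Pi_{1/2}(\theta)\le\big(2+\frac{3}{4s}\big)^2$.

ii) If $\theta\ge0.49$, then

$$\Pi_{1/2}(\theta)=p_{1/2}(\theta)=(1-\theta)\Big(1+\frac1{s^2}\Big)+\frac{\varphi(s)}s.\tag{9}$$

In particular, $\Pi_{1/2}(\theta)\sim1/\big(4\pi(1/2-\theta)^2\big)$ as $\theta\uparrow1/2$.

Item ii) does not follow from Proposition 3. Identity (8) controls only a combination of price and share, whereas (9) requires one set $J$ to meet both targets with no loss. Indeed, (9) is false for $\theta<Q(1)\approx0.159$, where $p_{1/2}(\theta)\le1+s^{-2}<2$.

## III. Selection Methods

The procedures below perturb a reference signal $x_0$, for instance a minimizer of $\Phi$, and declare hard the constraints that the perturbed signal satisfies. Take a family in $\mathcal C_\sigma$ and $\theta\in\,]0,\sigma[$, and write $p=p_\sigma(\theta)$. After a translation and a dilation, we may assume that $x_0=0$ and $\Phi(0)=1$. With $z_i=P_i(0)$ and $r_i=\|z_i\|$, we then have

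$$\sum_{i\in I}w_ir_i^2=1,\qquad z_i+K_i\subset S_i.\tag{10}$$

### A. Additive Perturbations

*Proposition 5:* The signal $x=g/s$ satisfies $\mathsf P(x\in S_i)\ge Q(\kappa+sr_i)$ for every $i\in I$. Moreover, $\mathsf EW(x)\ge\theta$ and $\mathsf E\Phi(x)\le p$.

These guarantees hold only on average. The draws that satisfy many constraints could be precisely those with a large error.

### B. Rescaled Perturbations

We therefore rescale each draw so that its error is bounded. When $\sigma=1/2$, (10) provides unit vectors $a_i$ such that

$$\{x\in\mathcal H\mid r_i+\langle a_i\mid x\rangle\le0\}\subset S_i.\tag{11}$$

*Proposition 6:* In each of the following cases, $x$ is almost surely well defined, $\Phi(x)\le C$ almost surely, and $\mathsf EW(x)\ge\theta$.

i) $\sigma$ is arbitrary, $C=45^2p$, and $x=44\sqrt p\;g/\nu(g)$, where $\nu(g)^2=1+\sum_iw_i\,d(g,K_i)^2$.

ii) $\sigma=1/2$, $C=\big(2+\frac3{4s}\big)^2$, and $x=\big(1+\frac3{4s}\big)g/\nu(g)$, where $\nu(g)^2=\sum_iw_i\langle a_i\mid g\rangle_+^2$.

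iii) $\sigma=1/2$, $\theta\ge0.49$, $C=p$, and $x=g/\lambda(g)$, where

$$\lambda(g)=\inf\Big\{t>0\ \Big|\ \sum_{i\in I}w_i\big(r_i+\langle a_i\mid g\rangle/t\big)_+^2\le p\Big\}.\tag{12}$$

Since $W\le1$, each draw satisfies $W(x)\ge\theta-\varepsilon$ with probability at least $\varepsilon$. The number of draws needed to reach that share thus depends neither on the dimension nor on the number of constraints. The resulting signal lies in the selected hard sets, so it is an admissible starting point for the iteration of [5, Prop. 9].

## IV. Numerical Values: Linear Inequalities

The table gives rounded values of the bounds in Proposition 4.

| Share $\theta$ | $p_{1/2}(\theta)$ | Worst-case price $\Pi_{1/2}(\theta)$ |
|---|---|---|
| 0.10 | 1.58 | between 2 and 6.7 |
| 0.25 | 2.87 | between 2.8 and 9.7 |
| 0.40 | 11.47 | between 11.4 and 24.7 |
| 0.45 | 38.53 | between 38.5 and 63.5 |
| 0.49 | 827.9 | equal to $p_{1/2}(0.49)$ |
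| 0.50 | – | $+\infty$ |

For instance, in any inconsistent system of equally weighted inequalities, a quarter can be enforced while the least-squares error is multiplied by less than 10.

## V. Concluding Remarks

We have located the threshold for hard constraints at the aperture, and determined the worst-case price below it up to an absolute factor. The exact price is obtained only for linear inequalities and $0.49\le\theta<1/2$. The number $0.49$ has not been optimized, although we have seen that some restriction is necessary. The exact value of $\Pi_\sigma(\theta)$ in the remaining cases is open.

Two limitations should be kept in mind. First, the hard constraints are selected by the procedure, and a prescribed subfamily may have an arbitrarily high price. Second, bounded sets and proper affine subspaces, such as those in the example of [5], have aperture zero. Of our upper bounds, only Proposition 1(i) applies to them.

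## Appendix A: Proofs

We use three classical facts. In the first two, $A\subset\mathcal H$ is closed and $\gamma(A)\ge Q(t)$.

- **(F1)** Gaussian isoperimetry [2], [12]: $d(g,A)$ is stochastically dominated by $(t+Z)_+$.
- **(F2)** Shift inequality [10]: $\gamma(A+y)\ge Q(t+\|y\|)$ for every $y\in\mathcal H$.
- **(F3)** Mehler's formula [9]: Let square-integrable functions $f$ and $h$ have coefficients $(f_k)$ and $(h_k)$ in the orthonormal Hermite basis. For unit vectors $a$ and $b$,
$$\mathsf E\,f(\langle a\mid g\rangle)\,h(\langle b\mid g\rangle)=\sum_{k\ge0}f_kh_k\langle a\mid b\rangle^k.$$

*Proof of Proposition 1:* i) Take $x\in\mathcal H$ and put $y_i=P_i(x)$. Then

$$\sum_jw_j\,\alpha(\{j\})\le\sum_{i,j}w_iw_j\|y_i-y_j\|^2\le2\sum_iw_i\|y_i-x\|^2=2\Phi(x).$$

It remains to take the infimum over $x$.

ii) Let $D$ be the probability simplex in $\mathbb R^m$, take $\varepsilon\in\,]0,1[$, and set

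$$S_i=\{\xi\in D\mid(\forall j\ne i)\ \ \xi_i\le(1-\varepsilon)\xi_j\}.$$

The $l$th vertex of $D$ lies in every $S_i$ with $i\ne l$. If $x\in S_i\cap S_j$ with $i\ne j$, then $x_i=x_j=0$. Hence these compact sets have no common point, and $\alpha(\varnothing)>0$.

Such a point $x$ also has a coordinate $x_l\ge1/m$. Since $S_l\subset\{\xi\mid\xi_l\le\xi_i\}$, we get $d(x,S_l)\ge1/(m\sqrt2)$. Thus $\alpha(J)\ge1/(2m^3)$ whenever $J$ has at least two elements. On the other hand, the distance from the barycenter of $D$ to each $S_i$ tends to 0 with $\varepsilon$, and so does $\alpha(\varnothing)$. □

For the lower bounds, define for $t\ge0$

$$q(t)=\mathsf E\big(1+t(\kappa+Z)\big)_+^2,\qquad\vartheta(t)=\mathsf P\big(1+t(\kappa+Z)\le0\big).$$

The function $q$ is convex, with $q(0)=1$ and $q'(0)=2\kappa\ge0$, so it is nondecreasing. The function $\vartheta$ increases strictly from 0 toward $\sigma$. By (6),

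$$\vartheta(1/s)=\theta,\qquad q(1/s)=p_\sigma(\theta).\tag{A1}$$

*Lemma 1:* For each $n\ge2$, there is an equally weighted family of sets of aperture $\sigma$ in $\mathbb R^n$, with associated functions $\Phi_n$ and $W_n$, such that $\Phi_n(0)\le1$ and the following holds. Suppose that points $x_n\in\mathbb R^n$ are given for infinitely many $n$, with $\Phi_n(x_n)$ bounded. Then, for some $t\ge0$ and along a subsequence,

$$\liminf\Phi_n(x_n)\ge q(t),\qquad\limsup W_n(x_n)\le\vartheta(t).$$

*Proof:* For a unit vector $a$ and $\beta\in[0,\pi/2[$, set

$$\ell_a(x)=(1+\langle a\mid x\rangle)\cos\beta+\big\|x-\langle a\mid x\rangle a\big\|\sin\beta.$$

The set $S_a=\{\ell_a\le0\}$ is a translated circular cone that contains $-a$, so $d(0,S_a)\le1$. Since $\ell_a$ is 1-lipschitzian, $d(\cdot,S_a)\ge(\ell_a)_+$.

The aperture of $S_a$ is $\mathsf P(Z\le-Y\tan\beta)$, where $Y^2$ is an independent chi-square variable with $n-1$ degrees of freedom. Choose $\beta=\beta_n$ so that this aperture equals $\sigma$. Since $Y/\sqrt n\to1$ in probability, $\sqrt n\tan\beta_n\to\kappa$.

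By the uniform law of large numbers for half-spaces [13], there is a finite list of unit vectors whose empirical measure differs from the uniform measure by at most $1/n$ on every spherical cap. Our family consists of the corresponding sets $S_a$.

Write $x_n=t_n\sqrt n\,e_n$ with $t_n\ge0$ and $\|e_n\|=1$. Draw $a$ uniformly from the list and put $Z_n=\sqrt n\langle a\mid e_n\rangle$. Then $Z_n\to Z$ in law, and

$$\ell_a(x_n)=(1+t_nZ_n)\cos\beta_n+t_n\sqrt n\,\sin\beta_n\sqrt{1-Z_n^2/n}.$$

In particular, $\Phi_n(x_n)\ge t_n^2\cos^2\beta_n\,\mathsf E(Z_n)_+^2$, so $(t_n)$ is bounded. Along a subsequence, $t_n\to t$ and $\ell_a(x_n)\to1+t(\kappa+Z)$ in law. Fatou's lemma and the portmanteau theorem give the two inequalities. □

*Proof of Propositions 2–4:* The upper bounds rest on Propositions 5 and 6, which are proved independently below.

Fix $x_0$. In each case of Proposition 6, some draw satisfies both $W(x)\ge\theta$ and $\Phi(x)\le C\Phi(x_0)$. Hence $\min_{w(J)\ge\theta}\alpha(J)\le C\Phi(x_0)$. Letting $\Phi(x_0)\downarrow\alpha(\varnothing)$ gives the upper bounds in Propositions 2 and 4. Likewise, Proposition 5 gives

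$$\min_J\big(\alpha(J)/\Phi(x_0)-\mu w(J)\big)\le p_\sigma(\theta)-\mu\theta,$$

and therefore the inequality $\le$ in (8).

We turn to the lower bounds. Since $q\ge1$, the families of Lemma 1 are inconsistent for large $n$. They also satisfy $\alpha(\varnothing)\le1$.

Suppose that $\Pi_\sigma(\theta)<C<+\infty$. Then there are points $x_n$ with $W_n(x_n)\ge\theta$ and $\Phi_n(x_n)\le C$. Lemma 1 gives $t$ such that $\vartheta(t)\ge\theta$ and $q(t)\le C$. This forces $\theta<\sigma$, and (A1) then gives $t\ge1/s$ and $C\ge p_\sigma(\theta)$.

Next, if $c$ exceeds the left-hand side of (8), there are points $x_n$ with $\Phi_n(x_n)\le c+\mu W_n(x_n)$. Hence $c\ge q(t)-\mu\vartheta(t)$ for some $t\ge0$. By (A1), and by continuity if $t=0$, this is at least the right-hand side of (8).

Finally, for the equally weighted sets $]-\infty,-1]$ and $[1,+\infty[$, every nonempty $J$ has price at least 2. □

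*Proof of Proposition 5:* The set $sS_i$ contains $sz_i+K_i$. By (F2), $\gamma(sS_i)\ge Q(\kappa+sr_i)$, which is the first claim. By (F1),

$$\mathsf E\,d(x,S_i)^2=s^{-2}\,\mathsf E\,d(g,sS_i)^2\le s^{-2}\psi(\kappa+sr_i).$$

For $y\ge0$, the quantity $Q(\kappa+y)$ is a convex function of $y^2$, because $\varphi(\kappa+y)/y$ decreases. The quantity $\psi(\kappa+y)$ is a concave function of $y^2$, because

$$y\psi''(\kappa+y)=2y\big(1-Q(\kappa+y)\big)\le\psi'(\kappa+y).$$

The last two claims follow from (10) and Jensen's inequality. □

*Proof of Proposition 6(i):* Put $\rho=44\sqrt p$ and $L=1+\kappa$. Since $d(x,S_i)\le r_i+d(x,K_i)$, we have $\sqrt{\Phi(x)}\le1+\rho$. Moreover, $\psi(\kappa+s)\ge s^2$ and $\psi(\kappa+s)\ge(1+\kappa^2)/2\ge L^2/4$. Hence $p\ge1$, $\Phi(x)\le45^2p$, and

$$\rho\ge\max\{44,\,22L/s\}.\tag{A2}$$

Fix $i$ such that $y=r_i/\rho\le1/2$, and write $z_i=r_ie$ with $\|e\|=1$. Define $T(u)=u-y\nu(u)e$. By (10), $T(g)\in K_i$ implies $x\in S_i$.

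Since $\nu$ is 1-lipschitzian, $T$ is a bi-lipschitzian bijection with Jacobian at most $1+y$. Its inverse has the form $u\mapsto u+\epsilon(u)e$, where $0\le\epsilon(u)\le2y\nu(u)$. Take a Borel set $A\subset K_i$ with $\gamma(A)=\sigma$, and let $\mathsf E_A$ denote expectation conditional on $g\in A$. A change of variables and Jensen's inequality give

$$\mathsf P(x\in S_i)\ge\frac\sigma{1+y}\exp\Big(-\mathsf E_A\big[\epsilon(g)\langle e\mid g\rangle_++\epsilon(g)^2/2\big]\Big).\tag{A3}$$

Conditionally on $Z\ge\kappa$, the variable $Z-\kappa$ is stochastically dominated by $|Z|$. Hence $\mathsf E[Z^2\mid Z\ge\kappa]\le L^2$. The mean of a variable over an event of probability $\sigma$ is at most its mean over its upper tail of probability $\sigma$. Together with (F1), this yields

$$\mathsf E_A\langle e\mid g\rangle_+^2\le L^2,\qquad\mathsf E_A\nu(g)^2\le1+(\kappa+L)^2\le4L^2.$$

The expectation in (A3) is therefore at most $4yL^2+8y^2L^2\le8yL^2$. Thus $\mathsf P(x\in S_i)\ge\sigma\exp(-9L^2r_i/\rho)$.

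By (10) and (A2), the indices with $r_i\le\rho/2$ have total weight

$$\omega\ge1-4/\rho^2\ge\max\{0.99,\exp(-0.2/\rho)\}.$$

Since $\sum_iw_ir_i\le1$, Jensen's inequality and (A2) give

$$\mathsf EW(x)\ge\sigma\omega\exp\Big(-\frac{9L^2}{\rho\omega}\Big)\ge\sigma\exp\Big(-\frac{9.3L^2}\rho\Big)\ge\sigma\exp(-0.44Ls).$$

For $t\ge0$, we have $\varphi(t)/Q(t)=\mathsf E[Z\mid Z\ge t]\ge\max\{t,\sqrt{2/\pi}\}\ge0.44(1+t)$. Integrating from $\kappa$ to $\kappa+s$ gives $\ln(\sigma/\theta)\ge0.44Ls$. Hence $\mathsf EW(x)\ge\theta$. □

From now on, $\sigma=1/2$ and $v_i=\langle a_i\mid g\rangle$. For $c\in\mathbb R^I$, put $|c|_w=(\sum_iw_ic_i^2)^{1/2}$. Scalars are identified with constant vectors, so that $|r|_w=|1|_w=1$. By (11), a vector $g$ with all $v_i<0$ would have a multiple in every $S_i$, contradicting inconsistency. Hence

$$|v_+|_w>0\quad\text{almost surely}.\tag{A4}$$

*Proof of Proposition 6(ii):* Put $\rho=1+3/(4s)$. By (A4), $x$ is well defined, and (11) gives $\sqrt{\Phi(x)}\le1+\rho$.

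Fix $i$ with $y=r_i/\rho<1$ and put $z=y/(1-y)$. Write $g=v_ia_i+g'$, where $g'$ is independent of $v_i$. Since $\nu(g)\le\nu(g')+|v_i|$, the inequality $v_i\le-z\nu(g')$ implies $v_i\le-y\nu(g)$, and hence $x\in S_i$. Now $\mathsf E\nu(g')\le1/\sqrt2\le3/4$, and $Q$ is convex and decreasing on $[0,+\infty[$. Therefore $\mathsf P(x\in S_i)\ge Q(3z/4)$.

Define $f(y^2)=Q(3z/4)$ for $y<1$, and $f(y^2)=0$ for $y\ge1$. On $]0,1[$, the function $-f'$ is a positive multiple of $(1+z)^3\varphi(3z/4)/z$. The logarithmic derivative of this expression with respect to $z$ is

$$-\frac{9z^3+9z^2-32z+16}{16z(1+z)}.$$

This is negative, by the arithmetic–geometric mean inequality applied to the five numbers $9z^3$, $9z^2$, $16/3$, $16/3$, $16/3$. Also, $f'\to0$ at 1. Thus $f$ is convex on $[0,+\infty[$, and (10) gives $\mathsf EW(x)\ge f(1/\rho^2)=Q(s)=\theta$. □

The last proof requires a one-dimensional estimate. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms of random variables, and set $\chi_b(t)=\exp(-bt-b^2/2)$.

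*Lemma 2:* Let $0<s\le0.1$, and let $u:\mathbb R\to[0,+\infty[$ be convex. Suppose that $\eta=u(Z)-s$ is square integrable. Then

$$\mathsf P\big(Z+u(Z)\le0\big)\ge Q(s)-\varphi(s)\,\mathsf E[\eta\chi_s(Z)]-3\,\mathsf E\eta^2.\tag{A5}$$

*Proof:* Put $\varepsilon=\|\eta\|_2$. Since $u\ge0$, we have $\mathsf E[\eta\chi_s(Z)]\ge-s$. If $\varepsilon\ge1/2$, the right-hand side of (A5) is therefore negative. We may thus assume that $\varepsilon<1/2$.

For $b\in[0,1]$,

$$\|\chi_b(Z)\|_2^2=\exp(b^2)\le1.65^2,\qquad\|\partial_b\chi_b(Z)\|_2^2=(1+b^2)\exp(b^2)\le2.34^2.$$

By Jensen's inequality,

$$u(-b)\le\mathsf Eu(Z-b)=s+\mathsf E[\eta\chi_b(Z)]\le s+1.65\varepsilon.\tag{A6}$$

In particular, $u(-1)<1$, whereas $u(0)\ge0$. Hence $u(-b)=b$ for some $b\in[0,1[$. By convexity, $t+u(t)\le0$ on $[-1,-b]$. We claim that

$$b-s\le\mathsf E[\eta\chi_s(Z)]+3.87\varepsilon^2.\tag{A7}$$

If $b-s\le-1.65\varepsilon$, this follows from the Cauchy–Schwarz inequality. Otherwise, (A6) gives $|b-s|\le1.65\varepsilon$, and also

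$$b-s\le\mathsf E[\eta\chi_b(Z)]\le\mathsf E[\eta\chi_s(Z)]+2.34\,\varepsilon\,|b-s|,$$

which proves (A7).

If $Z<-1$ and $Z+u(Z)>0$, then $\eta>0.9$. This event has probability at most $1.24\varepsilon^2$. By the convexity of $Q$ on $[0,+\infty[$,

$$\mathsf P\big(Z+u(Z)\le0\big)\ge Q(b)-1.24\varepsilon^2\ge Q(s)-\varphi(s)(b-s)-1.24\varepsilon^2.$$

Now apply (A7) and $\varphi(s)\le0.4$. □

*Proof of Proposition 6(iii):* Here $s\le0.026$ and $p=\psi(s)/s^2\ge1/(2s^2)$. The function $\lambda$ is the gauge of a closed convex neighborhood of 0. It is therefore convex and has at most linear growth. By (A4), $\lambda=\lambda(g)>0$ almost surely, and then

$$|(v+\lambda r)_+|_w=\sqrt p\,\lambda.\tag{A8}$$

By (11), $\Phi(x)\le p$, and $x\in S_i$ whenever $v_i+\lambda r_i\le0$. Set

$$\eta_i=\lambda r_i-s,\qquad\Delta^2=\mathsf E|\eta|_w^2.$$

We shall show that $\mathsf EW(x)-\theta$ is at least a positive multiple of $\Delta^2$. The triangle inequality gives

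$$|\lambda-s|\le|\eta|_w,\qquad s\,|r-1|_w\le2|\eta|_w.\tag{A9}$$

*Step 1: The error identity.* Put $k(t)=2ps-2(t+s)_+$. Since $u\mapsto u^2-(t+u)_+^2$ is convex,

$$p(\lambda r_i)^2-(v_i+\lambda r_i)_+^2\ge ps^2-(v_i+s)_+^2+k(v_i)\eta_i+(p-1)\eta_i^2.$$

By (A8), the weighted sum of the left-hand sides is 0. Since $\mathsf E(v_i+s)_+^2=ps^2$, taking expectations gives

$$\sum_iw_i\,\mathsf E[k(v_i)\eta_i]\le-(p-1)\Delta^2.\tag{A10}$$

*Step 2: The share.* Conditionally on the component of $g$ orthogonal to $a_i$, the variable $\lambda r_i$ is a nonnegative convex function of $v_i$. Lemma 2 therefore yields

$$\mathsf EW(x)\ge\theta-\varphi(s)\sum_iw_i\,\mathsf E[\chi_s(v_i)\eta_i]-3\Delta^2.\tag{A11}$$

Put $M=2(1-\theta)/s$ and $h=M\chi_s-k$. From (5), we obtain $\mathsf Ek(Z)=M$ and $\mathsf E[Zk(Z)]=-Ms$. Hence

$$\mathsf Eh(Z)=\mathsf E[Zh(Z)]=0.\tag{A12}$$

Combining (A10) and (A11), we get

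$$\frac M{\varphi(s)}\big(\mathsf EW(x)-\theta\big)\ge\Big(p-1-\frac{3M}{\varphi(s)}\Big)\Delta^2-X,\tag{A13}$$

where $X=\sum_iw_i\,\mathsf E[h(v_i)\eta_i]$.

*Step 3: Bounding $X$.* Up to an affine function, $h(t)$ equals $M\chi_s(t)+|t+s|$. By (A12), adding an affine function to $h$ cannot decrease $\|h(Z)\|_2$. Since $\|\chi_s(Z)-1+sZ\|_2^2=\exp(s^2)-1-s^2\le s^4$,

$$\|h(Z)\|_2\le Ms^2+s+\big\||Z|-\mathsf E|Z|\big\|_2\le3s+\sqrt{1-2/\pi}\le0.7.$$

Put $F^2=\sum_{i,j}w_iw_j\langle a_i\mid a_j\rangle^2$. By (A12) and (F3), $\|\sum_iw_ih(v_i)\|_2\le0.7F$. Also, (A12) gives

$$X=\mathsf E\Big[(\lambda-s)\sum_iw_ir_ih(v_i)\Big].$$

Writing $r_i=1+(r_i-1)$ and using (A9), we obtain

$$X\le0.7\,\Delta\,\big(F+|r-1|_w\big)\le0.7\,\Delta\,(F+2\Delta/s).\tag{A14}$$

*Step 4: Bounding $F$.* Put $R=|(v+s)_+|_w$ and $V=\sum_jw_j(v_j^2-1)$. By (F3),

$$\mathsf E\big[(R^2-\psi(s))V\big]=F^2\,\mathsf E\big[(Z+s)_+^2(Z^2-1)\big]=2(1-\theta)F^2\ge F^2.\tag{A15}$$

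We bound the left-hand side by Hölder's inequality, using three estimates. First, since $\sqrt{\psi(s)}=s\sqrt p\le s+1/\sqrt2$, (A8) and (A9) give

$$\big\|R-\sqrt{\psi(s)}\big\|_2\le(1+\sqrt p)\Delta\le0.76\,\Delta/s.$$

Second, by Jensen's inequality,

$$\big\|R+\sqrt{\psi(s)}\big\|_4\le\|(Z+s)_+\|_4+\sqrt{\psi(s)}\le2s+(3/2)^{1/4}+1/\sqrt2\le1.9.$$

Third, diagonalizing $\sum_jw_ja_j\otimes a_j$ gives $V=\sum_l\mu_l(Z_l^2-1)$, where the $Z_l$ are independent standard normal variables and $\sum_l\mu_l^2=F^2$. Therefore

$$\mathsf EV^4=12F^4+48\sum_l\mu_l^4\le60F^4,\qquad\text{so that}\qquad\|V\|_4\le2.8F.$$

It follows from (A15) that $F\le4.1\Delta/s$. Then (A14) gives $X\le4.3\Delta^2/s$.

*Step 5: Conclusion.* Since $1-\theta\le0.51$ and $\varphi(s)\ge0.398$, we have $3M/\varphi(s)\le7.7/s$. The right-hand side of (A13) is therefore at least

$$\Big(\frac1{2s^2}-1-\frac{12}s\Big)\Delta^2,$$

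which is nonnegative because $s\le0.026$. Hence $\mathsf EW(x)\ge\theta$. □
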